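# Sharp Rounding Thresholds for the CVaR-based Smoothed Pickands Estimators when $0<\gamma<1/2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Polak derive the normal limit of their conditional value-at-risk (CVaR) based smoothed Pickands estimators under a density condition, which rounded data violate. We determine how much rounding these estimators can absorb. The unrounded law satisfies their second-order conditions with extreme value index $0<\gamma<1/2$, the spacing ratio $c$ is fixed, and $m$ top order statistics are used. We take the worst case over equally spaced grids whose width, relative to the threshold, is at most $\tau_m$.

For a beta measure with $\alpha>3/2$ and $\beta\ge3$, rounding is negligible if and only if $\tau_m=o(m^{-1/8})$. Over all weight measures covered by the normal limit, the critical width is $m^{-(1-1/\mu)/8}$, where $\mu$ is the irrationality exponent of $c^{-\gamma}$. Thus, for almost every $\gamma$, no measure absorbs the width $m^{-1/16}$, while adaptive estimators absorb $m^{-\kappa}$ for each $\kappa>1/16$. Smoothing before taking the logarithm removes this barrier and gives a logarithmic threshold.

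## 1 Introduction

Let $X_1,\dots,X_n$ be independent random variables with distribution function $F$ and descending order statistics $X_1^{(n)}\ge\dots\ge X_n^{(n)}$. Put $U(t)=F^{-1}(1-1/t)$. Then $F$ has *extreme value index* $\gamma>0$ when $U$ is regularly varying with index $\gamma$.

Pickands (1975) estimated $\gamma$ from two spacings of order statistics. Drees (1995), Yun (2002) and Segers (2005) extended this to linear combinations of log-spacings, which we call value-at-risk (VaR) based. Chen (2021) and Li and Polak (2024a) used instead the CVaR order statistics
$$Y_j^{(n)}=\frac1j\sum_{i=1}^jX_i^{(n)}.$$
Li and Polak (2024b) combined the two ideas. They integrate log-spacings of the $Y_j^{(n)}$ against a signed measure, recommend a family of beta measures, and obtain a normal limit for $\gamma<1/2$. Their result requires $U$ to be absolutely continuous on a half-line, so it does not cover counts or measurements recorded to a fixed precision.

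Rounding is a known difficulty in tail estimation. Matsui, Mikosch and Tafakori (2013), the closest earlier work on it, study the oscillations it causes for Pareto data and give bounds on $m$ under which the Hill estimator keeps its normal limit. Deidda and Puliga (2009) compare estimators on rounded samples by simulation, and Hitz, Davis and Samorodnitsky (2017) fit discrete tail models.

Let $\varepsilon$ be the grid width relative to the threshold $U(n/m)$. Bounding the displacement of each observation leads to the requirement $\varepsilon=o(m^{-1/2})$. We know of no earlier result that takes a Pickands type estimator past this level, or that bounds what the choice of measure can achieve.

We settle both questions for the estimators of Li and Polak, with $0<\gamma<1/2$ and a fixed spacing ratio $c$. Call $\kappa$ the *critical exponent* of an estimator if $m^{-\kappa}$ is the borderline relative width at which rounding, in the worst case over equally spaced grids, stops being negligible. Smaller exponents are better. Let $\mu$ be the irrationality exponent of $c^{-\gamma}$. We prove the following.

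| Spacings | Measure | Critical exponent |
|---|---|---|
| VaR | beta, $\alpha>3/2$, $\beta\ge2$ | at least $1/4$ |
| VaR | any density as in Proposition 5.1, $c^{-\gamma}$ irrational | at least $1/8$ |
| CVaR | any measure with an atom | $1/4$ |
| CVaR | beta, $\alpha>3/2$, $\beta>1$ | $\max\{1/8,\,1/(2\beta+2)\}$ |
| CVaR | infimum over all measures | $(1-1/\mu)/8$ |

The fourth row shows that the two smoothing devices together achieve what neither does alone. The last row is the main result, and equals $1/16$ for almost every $\gamma$. The lower bounds concern these families of estimators. They do not apply to procedures that model the cell boundaries, such as a grouped-data likelihood.

The Fourier treatment of rounding errors is classical and underlies Sheppard's corrections; see Janson (2006). The dependence of products of Bernoulli functions on rational relations between their periods appears in Franel (1924). The weights in our upper bound are a generalized jackknife, as used for tail index bias by Gomes, Martins and Neves (2002). The main new step is an averaging argument which shows that no measure can cancel a near-resonance between the two ends of a spacing.

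Section 2 defines the estimators. Section 3 finds the rounding bias and the thresholds for beta measures. Section 4 optimizes over all measures, Section 5 treats two related families, and Section 6 concludes. The proofs are in the appendices.

## 2 Rounding the Pickands Estimators

Let $\Lambda_0$ consist of the signed Borel measures $\lambda$ on $(0,1]$ with
$$\lambda(0,1]=0,\qquad \int\log(1/t)\,\lambda(dt)=1,\qquad \int t^{-1/2-\eta}|\lambda|(dt)<\infty\ \text{ for some }\eta>0.$$
These are the measures in the normal limit of Li and Polak (2024b). Write $\lambda(t)=\lambda(0,t]$ and
$$L(s)=\int t^s\lambda(dt)=-s\int_0^1t^{s-1}\lambda(t)\,dt,\qquad \operatorname{Re}s>-1/2.\tag{2.1}$$
The beta measure
$$\lambda_{\alpha,\beta}(t)=\frac{t^{\alpha-1}(1-t)^{\beta-1}}{\operatorname{Beta}(\alpha-1,\beta)}$$
lies in $\Lambda_0$ when $\alpha>3/2$ and $\beta>1$, which we always assume. We call $\lambda$ *smooth* if $\lambda(t)$ vanishes near $0$ and its extension by zero is $C^\infty$ on $\mathbb R$.

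**Definition 2.1.** For $0<c<1$ and $\lambda\in\Lambda_0$, the CVaR-based smoothed estimator is
$$\widehat\gamma_{n,m}(c,\lambda)=\int\log\big(Y^{(n)}_{\lfloor cj\rfloor+1}-Y^{(n)}_{j+1}\big)\,\lambda(dt),\qquad j=\lceil tm\rceil,\tag{2.2}$$
with $\log0:=0$.

The indices are shifted by one, as in the proofs of Li and Polak, so that $Y_0^{(n)}$ does not occur.

Let $P_i$ be the $i$-th Bernoulli polynomial evaluated at the fractional part, so that $P_1(y)=y-\lfloor y\rfloor-1/2$. A *grid* has a width $w>0$ and an offset $x_0$. Both are nonrandom and may depend on $n$. The rounded observations are the cell midpoints
$$X_i^\circ=X_i-wP_1\big((X_i-x_0)/w\big).$$
A superscript $\circ$ marks a statistic computed from them. Rounding up or down only adds a constant, so it gives the same estimators.

Throughout, $0<\gamma<1/2$, the ratio $c$ is fixed, and
$$\theta=c^{-\gamma}>1,\qquad k=\frac{1-\gamma}{\theta-1}.$$

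## 3 Large Sample Properties

### 3.1 The Second-order Conditions

We impose the conditions of Li and Polak (2024b) on the unrounded law only. Let $h_\rho(y)=(y^{-\rho}-1)/\rho$, with $h_0(y)=\log(1/y)$.

**Condition 3.1.** The function $U$ is absolutely continuous on a half-line, where $a(t)=tU'(t)>0$. There are $d\in\mathbb R$ and a function $A(t)\to0$, regularly varying with index $\rho\le0$, such that
$$\lim_{t\to\infty}\frac{\log a(t/y)-\log a(t)+\gamma\log y}{A(t)}=d\,h_\rho(y),\qquad y>0.$$

**Condition 3.2.** We have $m\to\infty$ and $m/n\to0$. The sequence $\sqrt mA(n/m)$ is bounded, and $d\sqrt mA(n/m)\to r$.

Put $H_{\gamma,\rho}(t)=\int_t^1s^{-\gamma-1}h_\rho(s)\,ds$ and $\Delta_cf(t)=(ct)^{-1}\int_0^{ct}f-t^{-1}\int_0^tf$. Under these conditions, Corollary 3.1 of Li and Polak (2024b) reads
$$\sqrt m\{\widehat\gamma_{n,m}(c,\lambda)-\gamma\}\Rightarrow\gamma k\int t^\gamma\Delta_c\{t^{-\gamma-1}W(t)+rH_{\gamma,\rho}(t)\}\,\lambda(dt),\tag{3.1}$$
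where $W$ is a standard Wiener process. The limit is normal, with mean $rB(c,\gamma,\rho,\lambda)$ and variance $v(c,\gamma,\lambda)$ in their notation. Appendix A recovers (3.1) along the way, so our results do not depend on their proof.

### 3.2 The Rounding Bias

The *relative width* and the *phase* of the grid are
$$\varepsilon_n=\frac{\gamma w}{a(n/m)}\sim\frac{w}{U(n/m)},\qquad \phi_n=\frac{U(n/m)-a(n/m)/\gamma-x_0}{w}.$$
For $0<\varepsilon<1/k$ and $\phi\in\mathbb R$, define
$$R(t)=-\frac\varepsilon t\int_0^tP_1(s^{-\gamma}/\varepsilon+\phi)\,ds,\qquad b(\varepsilon,\phi)=\int\log\big[1+kt^\gamma\{R(ct)-R(t)\}\big]\lambda(dt).$$
Here $R$ is the change that rounding makes in the CVaR of a Pareto law. The worst-case bias is
$$\bar b(\varepsilon)=\sup\{|b(\varepsilon',\phi)|:0<\varepsilon'\le\varepsilon,\ \phi\in\mathbb R\}.$$

**Theorem 3.1.** *Assume Conditions 3.1 and 3.2 with $0<\gamma<1/2$. If $\lambda\in\Lambda_0$ and $\varepsilon_n\to0$, then*
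$$\widehat\gamma^\circ_{n,m}(c,\lambda)-\widehat\gamma_{n,m}(c,\lambda)=b(\varepsilon_n,\phi_n)+O_P(\varepsilon_nm^{-1/2}).$$
*If also $\sqrt m\,b(\varepsilon_n,\phi_n)\to b_0$, then $\sqrt m\{\widehat\gamma^\circ_{n,m}(c,\lambda)-\gamma\}\Rightarrow\mathcal N(rB+b_0,v)$.*

**Definition 3.1.** Let $0<\tau_m\to0$. An estimator *tolerates* $\tau_m$ at $\gamma$ if its values on the rounded and unrounded samples differ by $o_P(m^{-1/2})$ whenever Conditions 3.1 and 3.2 hold with this $\gamma$ and the grids satisfy $\varepsilon_n\le\tau_m$. Its *critical exponent* is the infimum of the $\kappa>0$ for which it tolerates $m^{-\kappa}$.

**Corollary 3.1.** *For $0<\gamma<1/2$, the estimator (2.2) tolerates $\tau_m$ if and only if $\sqrt m\,\bar b(\tau_m)\to0$.*

Sufficiency is immediate from Theorem 3.1. For necessity, take a Pareto law, $m=\lfloor\sqrt n\rfloor$, and grids with $\varepsilon_n\le\tau_m$ and $|b(\varepsilon_n,\phi_n)|\ge\bar b(\tau_m)/2$.

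### 3.3 The Thresholds for Atomic and Beta Measures

We write $f\asymp g$ when $f/g$ is bounded away from zero and infinity.

**Theorem 3.2.** *Let $0<\gamma<1/2$ and $\varepsilon\to0$.*

*(a) For every $\lambda\in\Lambda_0$, $\bar b(\varepsilon)=O(\varepsilon^2)$. If $\lambda$ has an atom, then $\bar b(\varepsilon)\asymp\varepsilon^2$.*

*(b) For $\lambda=\lambda_{\alpha,\beta}$, $\bar b(\varepsilon)\asymp\varepsilon^{\min(\beta+1,4)}$. In particular, for $\beta\ge3$ the estimator tolerates $\tau_m$ if and only if $\tau_m=o(m^{-1/8})$.*

*(c) For $\lambda=\lambda_{\alpha,\beta}$ with $\beta>3$, uniformly in $\phi$,*
$$b(\varepsilon,\phi)=\frac{k^2|L(4\gamma)|}{1440\,\gamma^2}\big\{1+\theta^{-2}+J(\phi)+o(1)\big\}\,\varepsilon^4.$$
*Here $J=0$ if $\theta$ is irrational, and $J(\phi)=60P_4((p-q)\phi)/(p^3q)$ if $\theta=p/q$ in lowest terms.*

The exponent 4 has a simple origin. Averaging the order statistics turns a sawtooth error of size $\varepsilon$ into an oscillation of size $\varepsilon^2$ with mean zero. The beta measure averages out this oscillation. Its square survives through the logarithm.

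Since $|J|\le1/4$, the constant in (c) is positive for every phase. Suppose that Conditions 3.1 and 3.2 hold, $U(t)\sim Ct^\gamma$, and the data are rounded to integers. For $\beta>3$, rounding is then negligible exactly when
$$m=o\big(n^{8\gamma/(1+8\gamma)}\big).$$
For the Fréchet law with $\gamma=1/4$ simulated by Li and Polak, this is $m=o(n^{2/3})$, the whole range in which $r=0$. The requirement $\varepsilon_n=o(m^{-1/2})$ would allow only $m=o(n^{1/3})$.

## 4 The Optimal Measure under Rounding

We first show that improving on the beta measures requires a measure tuned to $\gamma$, and that this has a price in variance.

**Theorem 4.1.** *Let $\lambda\in\Lambda_0$. If $\widehat\gamma_{n,m}(c,\lambda)$ tolerates $m^{-1/8}$ at $\gamma\in(0,1/2)$, then $L(4\gamma)=0$ and*
$$v(c,\gamma,\lambda)\ge(1+\gamma)^2\Big(1+\frac1{4\gamma}\Big)^2.$$
*For a given $\lambda$ this happens for at most finitely many $\gamma$, and it never happens if $\lambda(t)\ge0$ for all $t$.*

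The bound is the maximum likelihood variance $(1+\gamma)^2$ times the factor $(1-1/\rho)^2$ familiar from bias-constrained estimation (compare Segers, 2005), evaluated at $\rho=-4\gamma$.

Tuned measures are easy to write down. Fix a smooth $\lambda_0\in\Lambda_0$ and an integer $M\ge4$, and put $\lambda_i(t)=\lambda_0(2^it)$. For $\bar\gamma>0$, define
$$\lambda_{[\bar\gamma]}=\sum_{i=0}^{M-3}\omega_i(\bar\gamma)\lambda_i,\qquad\text{where}\quad\sum_{i=0}^{M-3}\omega_i(\bar\gamma)x^i=\prod_{j=4}^M\frac{x-2^{-j\bar\gamma}}{1-2^{-j\bar\gamma}}.\tag{4.1}$$
For $\bar\gamma\le0$, set $\lambda_{[\bar\gamma]}=\lambda_0$. The weights sum to one, and passing from $\lambda_0$ to $\lambda_i$ multiplies $L(s)$ by $2^{-is}$. So $\lambda_{[\gamma]}$ is a smooth member of $\Lambda_0$ with $L(j\gamma)=0$ for $4\le j\le M$.

One might expect these measures to tolerate every power of $m$ once $M$ is large. Whether they do depends on the arithmetic of $\theta$.

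The *irrationality exponent* $\mu$ of $\theta$ is the supremum of the $\mu'$ for which $0<|\theta-p/q|<q^{-\mu'}$ has infinitely many solutions in positive integers. It equals 1 for rational numbers and lies in $[2,\infty]$ otherwise. It equals 2 for almost all real numbers, and for all algebraic irrationals (Roth, 1955).

**Theorem 4.2.** *Let $0<\gamma<1/2$ and $0<c<1$. Let $\mu$ be the irrationality exponent of $c^{-\gamma}$, and put*
$$\kappa^*=\frac18\Big(1-\frac1\mu\Big).$$

*(a) If $0<\kappa<\kappa^*$, there is no $\lambda\in\Lambda_0$ for which $\widehat\gamma_{n,m}(c,\lambda)$ tolerates $m^{-\kappa}$ at $\gamma$. If $c^{-\gamma}$ is irrational, there is none for which it tolerates $m^{-1/16}$.*

*(b) If $\kappa>\kappa^*$ and $M\ge\max\{4,1/(2\kappa)\}$, then $\widehat\gamma_{n,m}(c,\lambda_{[\gamma]})$ tolerates $m^{-\kappa}$ at $\gamma$.*

*(c) With $\kappa$ and $M$ as in (b), define from the rounded data*
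$$\bar\gamma_0=\widehat\gamma^\circ_{n,m}(c,\lambda_0),\qquad\bar\gamma_{j+1}=\widehat\gamma^\circ_{n,m}(c,\lambda_{[\bar\gamma_j]}).$$
*If Conditions 3.1 and 3.2 hold and $\varepsilon_n\le m^{-\kappa}$, then $\bar\gamma_M=\widehat\gamma_{n,m}(c,\lambda_{[\gamma]})+o_P(m^{-1/2})$.*

The measure in (a) may be singular and may depend on the true $\gamma$. For the values $c=3/4$ and $\gamma=1/4$ used by Li and Polak, $\theta=(4/3)^{1/4}$, and Roth's theorem gives $\kappa^*=1/16$.

The obstruction is a beat between two oscillations. The rounding errors at the two ends of a spacing have frequencies in the ratio $\theta$. The logarithm multiplies the $p$-th harmonic of one by the $q$-th harmonic of the other, producing a term of size $\varepsilon^4p^{-2}q^{-2}$. When $|q\theta-p|$ is of order $\varepsilon$, this term varies too slowly to average out. Cancelling it for all such widths would force $\lambda=0$.

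## 5 Comparison with Other Estimators

Let $\widehat\gamma^{\mathrm{VaR}}_{n,m}(c,\lambda)$ be (2.2) with $X^{(n)}$ in place of $Y^{(n)}$. This is the estimator of Segers (2005).

**Proposition 5.1.** *Let $0<\gamma<1/2$, and let $\lambda\in\Lambda_0$ have a density bounded in absolute value by $Ct^{-1/2+\eta'}$ for some $\eta'>0$.*

*(a) If $L(2\gamma)\ne0$, the critical exponent of $\widehat\gamma^{\mathrm{VaR}}_{n,m}(c,\lambda)$ is at least $1/4$. This covers the beta measures with $\beta\ge2$.*

*(b) If $\theta$ is irrational, the critical exponent is at least $1/8$.*

The barriers in Section 4 come from taking the logarithm before integrating. For a smooth $\lambda\in\Lambda_0$ with $\lambda(t)\ge0$, we can reverse the order:
$$\widetilde\gamma_{n,m}(c,\lambda)=\frac1{\log(1/c)}\log\frac{\int Y^{(n)}_{\lfloor cj\rfloor+1}\lambda(dt)}{\int Y^{(n)}_{j+1}\lambda(dt)},\qquad j=\lceil tm\rceil.$$
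This estimator is location and scale invariant because $\lambda(0,1]=0$.

**Theorem 5.1.** *Under Conditions 3.1 and 3.2 with $0<\gamma<1/2$, $\sqrt m\{\widetilde\gamma_{n,m}(c,\lambda)-\gamma\}$ has a normal limit. For each $\sigma>1$, there is one such $\lambda$ for which the estimator tolerates $(\log m)^{-\sigma}$ at every $\gamma\in(0,1/2)$. For no such $\lambda$ and $\gamma$ does it tolerate $1/\log m$.*

## 6 Conclusion

For $0<\gamma<1/2$ and equally spaced grids, the normal limit of Li and Polak survives rounding of relative width $o(m^{-1/8})$ when the beta measure has $\beta\ge3$. This is a reason to impose that constraint when selecting the measure for rounded data. With $c$ fixed, tuned measures extend the range to the critical width $m^{-(1-1/\mu)/8}$, at a cost in variance, and no measure extends it further.

All of these statements are asymptotic. We have not treated $\gamma\le0$, irregular grids, or a data-dependent ratio $c$.

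## Appendix A Proof of Theorem 3.1

Fix $0<\eta<1/2-\gamma$ with $\int t^{-1/2-\eta}|\lambda|(dt)<\infty$, and put $\delta_j=j^{-1/2}(m/j)^\eta$. Then
$$\delta_{\lceil tm\rceil}\le m^{-1/2}t^{-1/2-\eta}.\tag{A.1}$$
All $O_P$ terms below are uniform in $j\le m+1$ and in $t$. We drop the index $n$ from $\varepsilon$ and $\phi$.

Transform the data by $x\mapsto1+\gamma\{x-U(n/m)\}/a(n/m)$. This leaves (2.2) unchanged when all its spacings are positive, which we show holds with probability tending to one. Write $Z_j$ and $Y_j$ for the order statistics and their running means on the new scale. Rounding becomes $z\mapsto z-\varepsilon P_1(z/\varepsilon+\phi)$.

Let $S_1<S_2<\cdots$ be the points of a unit Poisson process. The smallest $m+1$ of $n$ uniform variables, multiplied by $n$, are within variational distance $O(m/n)$ of $(S_1,\dots,S_{m+1})$ (Reiss, 1989, Section 5.4). So we may take
$$Z_j=Q_n(S_j/m),\qquad Q_n(s)=1+\gamma\,\frac{U(n/(ms))-U(n/m)}{a(n/m)}.$$

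By the uniform convergence theorem and Potter type bounds (Bingham, Goldie and Teugels, 1987, Sections 1.5, 3.1 and 3.8), the error in Condition 3.1 is $o(1)y^{-\eta/3}$, and $y^\gamma a(t/y)/a(t)=O(y^{-\eta/3})$, uniformly in $0<y\le2$. Using $|e^x-1-x|\le x^2\max(1,e^x)$ and then integrating, we obtain, uniformly in $0<s\le2$,
$$\begin{aligned}-Q_n'(s)&=\gamma s^{-\gamma-1}\big[1+m^{-1/2}\{rh_\rho(s)+o(1)s^{-\eta}\}\big],\\ Q_n(s)&=s^{-\gamma}+\gamma m^{-1/2}\{rH_{\gamma,\rho}(s)+o(1)s^{-\gamma-\eta}\}.\end{aligned}\tag{A.2}$$

We also use the following bound. If $\mathcal M_j$ is a martingale with $E\mathcal M_j^2\le j$, then
$$\mathcal M_j=O_P(j\delta_j).\tag{A.3}$$
Indeed, by Doob's inequality, the maximum of $|\mathcal M_j|/(j\delta_j)$ over $2^{-i-1}<j/(m+1)\le2^{-i}$ has mean $O(2^{-i\eta})$, and this is summable in $i$.

**Lemma A.1.** *Let $D_j=k(j/m)^\gamma(Y_{\lfloor cj\rfloor+1}-Y_{j+1})$ for $j\le m$. Then*
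$$Z_j=(j/m)^{-\gamma}\{1+O_P(\delta_j)\},\qquad D_j=1+O_P(\delta_j),\qquad D_j+1/D_j=O_P(1).$$
*Moreover, (3.1) holds.*

*Proof.* Almost surely, $S_j/j$ is bounded away from zero and infinity. The first claim then follows from (A.2) and from (A.3) applied to $S_j-j$.

We have $\gamma+1/2+\eta<1$ and $\sum_{i\le j}i^{-\gamma}=j^{1-\gamma}/(1-\gamma)+O(1)$. Averaging the first claim therefore gives $Y_j=(j/m)^{-\gamma}\{1+O_P(\delta_j)\}/(1-\gamma)$, which implies the second.

For the third claim, note that
$$Y_j-Y_{j+1}=\frac1{j(j+1)}\sum_{i\le j}i(Z_i-Z_{i+1}).$$
By (A.2), $Z_i-Z_{i+1}=m^\gamma(S_i^{-\gamma}-S_{i+1}^{-\gamma})\{1+o_P(1)\}$ uniformly in $i\le m$. Up to a uniform factor $1+o_P(1)$, the $D_j$ thus form a positive sequence which does not depend on $n$ and tends to 1 almost surely. This proves the third claim.

Donsker's theorem and (A.2) give
$$\sqrt m\{Z_{\lceil sm\rceil}-s^{-\gamma}\}\Rightarrow\gamma\{s^{-\gamma-1}W(s)+rH_{\gamma,\rho}(s)\},$$
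locally uniformly in $0<s<2$. On $(0,1]$ the left side is bounded by $O_P(1)s^{-\gamma-1/2-\eta}$, which is integrable. Hence its running means converge weakly as well, uniformly away from zero. So $\sqrt m\log D_{\lceil tm\rceil}$ converges, in the same sense, to $\gamma k$ times the integrand in (3.1). It is dominated by $O_P(1)t^{-1/2-\eta}$, by (A.1). Finally,
$$\widehat\gamma_{n,m}-\gamma=\int\log D_{\lceil tm\rceil}\,\lambda(dt)-\gamma\int\log\frac{\lceil tm\rceil}{tm}\,\lambda(dt).$$
The last integral is $O(m^{-1/2-\eta})$, because $\log(1+1/x)\le Cx^{-1/2-\eta}$. This proves (3.1). ∎

**Lemma A.2.** *With $j=\lceil tm\rceil$,*
$$Y^\circ_{j+1}-Y_{j+1}=R(t)+\varepsilon O_P(\delta_j),\qquad Y^\circ_{\lfloor cj\rfloor+1}-Y_{\lfloor cj\rfloor+1}=R(ct)+\varepsilon O_P(\delta_j).$$

*Proof.* Put $\varphi_n(s)=P_1(Q_n(s)/\varepsilon+\phi)$ and $\varphi(s)=P_1(s^{-\gamma}/\varepsilon+\phi)$. Rounding preserves order, so
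$$Y_j^\circ-Y_j=-\frac\varepsilon j\sum_{i\le j}\varphi_n(S_i/m).$$
Changing the range of summation to $\{i:S_i\le j\}$ changes the sum by at most $|\#\{i:S_i\le j\}-j|$. Apply (A.3) to this compensated count and to the compensated Poisson sum of $\varphi_n$. This gives
$$\sum_{i\le j}\varphi_n(S_i/m)=m\int_0^{j/m}\varphi_n+O_P(j\delta_j).$$

On $[1/m,2]$ we have $\varphi_n=\varphi\circ T$, where $T=Q_n^{-1/\gamma}$. By (A.2), both $T(s)/s$ and $T'(s)$ equal $1+O(m^{-1/2}s^{-\eta})$. Since $|\varphi|\le1/2$, a change of variable gives
$$m\int_0^{j/m}(\varphi_n-\varphi)=O\big(1+m^{1/2}(j/m)^{1-\eta}\big)=O(j^{1/2}).$$
Thus $Y_j^\circ-Y_j=R(j/m)+\varepsilon O_P(\delta_j)$.

Finally, $|R|\le\varepsilon/2$ and $|R'(t)|\le\varepsilon/t$. So replacing $(j+1)/m$ by $t$, or $(\lfloor cj\rfloor+1)/m$ by $ct$, changes $R$ by $O(\varepsilon/j)$. ∎

*Proof of Theorem 3.1.* We have $|D_j^\circ-D_j|\le k\varepsilon$. By Lemma A.1, all $D_j^\circ$ are therefore positive with probability tending to one. Since $|(j/m)^\gamma-t^\gamma|\le1/j$, the two lemmas give
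$$D_j^\circ/D_j=1+kt^\gamma\{R(ct)-R(t)\}+\varepsilon O_P(\delta_j).$$
Both $D_j^\circ/D_j$ and $1+kt^\gamma\{R(ct)-R(t)\}$ tend to 1 uniformly in probability. Their logarithms thus differ by $\varepsilon O_P(\delta_j)$. Integrate against $\lambda$ and use (A.1). ∎

## Appendix B Proof of Theorem 3.2

Write $\mathrm e(x)=\exp(2\pi\mathrm ix)$. Let $\nu$ be the image of $\lambda$ under $z=t^{-\gamma}$. It is a nonzero finite signed measure on $[1,\infty)$. Put
$$\hat\nu_j(x)=\int z^{-j}\mathrm e(xz)\,\nu(dz),\qquad\text{so that}\quad\hat\nu_j(0)=L(j\gamma).$$

Let $\mathcal A$ be the Banach space of functions $G(y,y')=\sum G_{l,l'}\,\mathrm e(ly+l'y')$ on the torus with finite norm
$$\|G\|=\sup_{l,l'\in\mathbb Z}(1+|l|)^2(1+|l'|)^2|G_{l,l'}|.$$
Since $\sum_j(1+|j|)^{-2}(1+|l-j|)^{-2}\le C(1+|l|)^{-2}$, we have $\|GG'\|\le C\|G\|\|G'\|$. We call $(l,l')$ an *axis mode* if exactly one of $l,l'$ is zero.

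**Lemma B.1.** *There are $u_0>0$ and $C^\infty$ maps $\Phi,\Psi:[0,u_0]\to\mathcal A$ such that, for $\varepsilon\le u_0$,*
$$b(\varepsilon,\phi)=\sum_{l,l'}\mathrm e((l+l')\phi)\int\Phi_{l,l'}(\varepsilon/z)\,\mathrm e\big((l+\theta l')z/\varepsilon\big)\,\nu(dz).\tag{B.1}$$
*In $\mathcal A$ we have $\Phi(u)=\Psi(u)+u^4N+O(u^5)$. The term $\Psi(u)=O(u^2)$ contains only axis modes, and*
$$N_{0,0}=-\frac{k^2(1+\theta^{-2})}{1440\,\gamma^2},\qquad N_{l,l'}=\frac{k^2}{16\pi^4\gamma^2\theta\,l^2l'^2}\quad(ll'\ne0).\tag{B.2}$$

*Proof.* Define the continuous function
$$g(u,y)=-\frac u\gamma\int_0^\infty P_1(y+x/u)(1+x)^{-1-1/\gamma}dx.$$
Put $u=\varepsilon/z$, $y=z/\varepsilon+\phi$ and $y'=\theta z/\varepsilon+\phi$. The substitution $s=t(1+x)^{-1/\gamma}$ gives $t^\gamma R(t)=g(u,y)$. Likewise $t^\gamma R(ct)=\theta g(u/\theta,y')$. So the integrand of $b$ is $\Phi=\log(1+\Psi)$, where
$$\Psi(u)(y,y')=k\{\theta g(u/\theta,y')-g(u,y)\}.$$

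The function $P_1$ has mean zero and Fourier coefficients $-1/(2\pi\mathrm il)$. Hence $g(u,\cdot)$ has mean zero, and its $l$-th coefficient is
$$\frac u{2\pi\mathrm il\gamma}\int_0^\infty\mathrm e(lx/u)(1+x)^{-1-1/\gamma}dx=\frac{u^2}{4\pi^2\gamma l^2}\,\chi(u/l),\tag{B.3}$$
where
$$\chi(x)=\int_0^\infty e^{-s}\Big(1+\frac{\mathrm ixs}{2\pi}\Big)^{-1-1/\gamma}ds.$$
The equality comes from rotating the path of integration to the ray $x=\mathrm ius/(2\pi l)$, $s>0$.

We have $\chi(0)=1$, and $\chi$ and all its derivatives are bounded on $\mathbb R$. So $\Psi$ is a $C^\infty$ map into $\mathcal A$. As $P_2$ has mean zero and coefficients $1/(2\pi^2l^2)$,
$$\Psi(u)=\frac{ku^2}{2\gamma}\{\theta^{-1}P_2(y')-P_2(y)\}+O(u^3).$$
The logarithmic series defines a $C^\infty$ map near zero in $\mathcal A$. Thus $\Phi$ is $C^\infty$ for small $u$, and has the stated expansion with
$$N=-\frac{k^2}{8\gamma^2}\{\theta^{-1}P_2(y')-P_2(y)\}^2.$$
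Now (B.2) follows from $\int_0^1P_2^2=1/180$, and (B.1) follows from absolute convergence. ∎

The next lemma isolates one term of (B.1). It averages over grids, so it needs no regularity of $\lambda$.

**Lemma B.2.** *Let $\psi$ be a smooth probability density supported in $(1,2)$. Suppose that $(l,l')$ is not an axis mode and that $\xi=l+\theta l'$ satisfies $|\xi|\le(\theta-1)/2$. Then, for $\varepsilon\le u_0$,*
$$\bar b(\varepsilon)\ge|N_{l,l'}|\,\varepsilon^4\left\{\Big|\int\psi(s)s^{-4}\hat\nu_4(s\xi/\varepsilon)\,ds\Big|-C\varepsilon\right\}-C\varepsilon^9,$$
*where $C$ does not depend on $l$, $l'$ or $\varepsilon$.*

*Proof.* The quantity
$$\int\psi(s)\int_0^1b(\varepsilon/s,\phi)\,\mathrm e(-(l+l')\phi)\,d\phi\,ds$$
has modulus at most $\bar b(\varepsilon)$. By (B.1), it equals
$$\sum_{j\in\mathbb Z}\iint\psi(s)\,\Phi_{l-j,l'+j}\Big(\frac\varepsilon{sz}\Big)\,\mathrm e\Big(\frac{\{\xi+j(\theta-1)\}sz}\varepsilon\Big)\,ds\,\nu(dz).$$

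For $j\ne0$, the frequency in $s$ has modulus at least $(\theta-1)/(2\varepsilon)$, because $z\ge1$. The amplitude and its first nine derivatives in $s$ are bounded by $C(1+|l-j|)^{-2}(1+|l'+j|)^{-2}$. Nine integrations by parts show that these terms sum to $O(\varepsilon^9)$.

For $j=0$, Lemma B.1 gives $\Phi_{l,l'}(u)=u^4N_{l,l'}\{1+O(u)\}$. This is uniform in $(l,l')$, because $|N_{l,l'}|\asymp(1+|l|)^{-2}(1+|l'|)^{-2}$ by (B.2). ∎

Taking $(l,l')=(0,0)$, we obtain
$$L(4\gamma)\ne0\quad\Longrightarrow\quad\liminf_{\varepsilon\to0}\varepsilon^{-4}\,\bar b(\varepsilon)>0.\tag{B.4}$$

*Proof of Theorem 3.2.* Let $b_1$ be the right side of (B.1) with $\Psi$ in place of $\Phi$. Then
$$b=b_1+\varepsilon^4\sum_{l,l'}N_{l,l'}\,\mathrm e((l+l')\phi)\,\hat\nu_4\big((l+\theta l')/\varepsilon\big)+O(\varepsilon^5).\tag{B.5}$$
Put $V(x)=\theta^{-1}\hat\nu_2(\theta x)-\hat\nu_2(x)$. Expanding $\chi$ to second order in (B.3) gives
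$$b_1=\frac{k\varepsilon^2}{4\pi^2\gamma}\sum_{l\ne0}\frac{\mathrm e(l\phi)}{l^2}V(l/\varepsilon)+O\Big(\varepsilon^3\sup_{|x|\ge1/\varepsilon}\{|\hat\nu_3(x)|+|\hat\nu_4(x)|\}+\varepsilon^5\Big).\tag{B.6}$$

(a) The upper bound follows from (B.5) and (B.6). For the lower bound, take the first Fourier coefficient in $\phi$. It shows that
$$|V(x)|\le C\varepsilon^{-2}\,\bar b(\varepsilon)+O(\varepsilon),\qquad1/\varepsilon\le x\le2/\varepsilon.$$
If $\nu$ has an atom, it has one at some $z_0$ for which $z_0/\theta$ is not an atom, because $\nu$ lives on $[1,\infty)$. By dominated convergence, the mean of $V(x)\mathrm e(-xz_0)$ over $[1/\varepsilon,2/\varepsilon]$ tends to $-z_0^{-2}\nu\{z_0\}\ne0$. Hence $\liminf\varepsilon^{-2}\,\bar b(\varepsilon)>0$.

(b) The density of $\nu$ is $(z-1)^{\beta-2}$ times a smooth function on $[1,\infty)$ that is nonzero at 1. All derivatives of this density are integrable at infinity. The endpoint formula for Fourier integrals (Erdélyi, 1956, Section 2.8) then gives $|\hat\nu_j(x)|\sim C_0|x|^{1-\beta}$ as $|x|\to\infty$, with $C_0>0$.

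So $b_1=O(\varepsilon^{\beta+1}+\varepsilon^5)$, and the upper bound follows from (B.5). Also
$$|V(1/\varepsilon)|\ge C_0\{1-\theta^{-\beta}-o(1)\}\varepsilon^{\beta-1}.$$
For $\beta<3$, the first Fourier coefficient in $\phi$ therefore gives the lower bound. For $\beta\ge3$, use (B.4), noting that $L(4\gamma)<0$ by (2.1).

(c) Here $b_1=o(\varepsilon^4)$. By the Riemann–Lebesgue lemma and dominated convergence, only the modes with $l+\theta l'=0$ survive in (B.5). For irrational $\theta$ the only such mode is $(0,0)$. For $\theta=p/q$ they are $(-pj,qj)$ with $j\in\mathbb Z$. The formula follows from (B.2) and $\sum_{j\ne0}\mathrm e(jy)(2\pi j)^{-4}=-P_4(y)/24$. ∎

## Appendix C Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Corollary 3.1 and (B.4) give $L(4\gamma)=0$. The function $L$ is analytic for $\operatorname{Re}s>-1/2$ and has $L'(0)=-1$, so it has finitely many zeros in $[0,2]$. If $\lambda(t)\ge0$, it has no positive zero, by (2.1).

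Write the centred limit in (3.1) as $\int_0^1f\,dW$, so that $v=\|f\|_2^2$. Its covariance with $\int_0^1t^s\,dW(t)$ is found by replacing $W(t)$ with $t^{1+s}/(1+s)$. Hence, for $s\ge0$,
$$f^*(s):=\int_0^1f(t)t^sdt=\frac{\gamma k\,(c^{s-\gamma}-1)}{(1+s)(1+s-\gamma)}\,L(s).$$
So $f^*$ vanishes at $0$, $\gamma$ and $4\gamma$, and its derivative at $0$ is $-\gamma$.

By the Paley–Wiener theorem, $f\mapsto f^*$ identifies $L^2(0,1)$ with the Hardy space of the half-plane $\operatorname{Re}s>-1/2$. Evaluation at $0$ has norm one. Division of $f^*$ by the Blaschke product
$$\frac s{s+1}\cdot\frac{s-\gamma}{s+1+\gamma}\cdot\frac{s-4\gamma}{s+1+4\gamma}$$
preserves its norm. Evaluating the quotient at $0$ gives $\|f\|_2\ge(1+\gamma)(1+4\gamma)/(4\gamma)$. ∎

*Proof of Theorem 4.2(a).* For rational $\theta$ we have $\kappa^*=0$, and there is nothing to prove. Let $\theta$ be irrational, and let $\mu'=2$ or $2<\mu'<\mu$. By Dirichlet's theorem or by the definition of $\mu$, infinitely many pairs of positive integers satisfy
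$$0<|q\theta-p|<q^{1-\mu'}.$$

The measure $z^{-4}\nu(dz)$ is real and nonzero, so $\hat\nu_4(s_0)\ne0$ for some $s_0>0$. Choose $\psi$ concentrated so close to 1 that $\int\psi(s)s^{-4}\hat\nu_4(\pm ss_0)\,ds\ne0$. The two signs give conjugate values.

Apply Lemma B.2 with $(l,l')=(-p,q)$ and $\varepsilon=|q\theta-p|/s_0$. We have $|N_{-p,q}|\asymp q^{-4}$ and $q^{-1}\ge(s_0\varepsilon)^{1/(\mu'-1)}$. Put $\Theta=4\mu'/(\mu'-1)$. Since $\Theta\le8$, the term $C\varepsilon^9$ is negligible. So there is $C_1>0$ with
$$\bar b(\varepsilon)\ge C_1\varepsilon^{\Theta}\tag{C.1}$$
along a sequence $\varepsilon\to0$.

For $m=\lfloor\varepsilon^{-2\Theta}\rfloor$ we have $m^{-1/(2\Theta)}\ge\varepsilon$. Hence $\sqrt m\,\bar b(m^{-1/(2\Theta)})$ does not tend to zero. By Corollary 3.1, $m^{-\kappa}$ is not tolerated for any $\kappa\le1/(2\Theta)=(1-1/\mu')/8$. Taking $\mu'=2$, and letting $\mu'\uparrow\mu$ when $\mu>2$, proves both claims. ∎

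*Proof of Theorem 4.2(b).* By Lemma B.1, $\Phi(u)=\sum_{j=2}^Mu^j\Phi^{[j]}+O(u^{M+1})$ in $\mathcal A$, where $\Phi^{[2]}$ and $\Phi^{[3]}$ contain only axis modes. Thus
$$b(\varepsilon,\phi)=\sum_{j=2}^M\varepsilon^j\sum_{l,l'}\Phi^{[j]}_{l,l'}\,\mathrm e((l+l')\phi)\,\hat\nu_j\big((l+\theta l')/\varepsilon\big)+O(\varepsilon^{M+1}).$$
The $\hat\nu_j$ are Schwartz functions, because $\lambda_{[\gamma]}$ is smooth. Fix $0<\eta<1$ and split the modes into three groups.

First, the modes with $|l+\theta l'|\ge\varepsilon^{1-\eta}$ contribute less than any power of $\varepsilon$. They include all axis modes, so only $j\ge4$ occurs in the other two groups.

Second, the modes with $l+\theta l'=0$ contribute nothing, since $\hat\nu_j(0)=L(j\gamma)=0$ for $4\le j\le M$.

Third, let $\mathcal R$ be the set of modes with $0<|l+\theta l'|<\varepsilon^{1-\eta}$. They contribute $O(\varepsilon^4\sum_{\mathcal R}l^{-2}l'^{-2})$. If $\theta$ is rational, $\mathcal R$ is empty for small $\varepsilon$. If $\mu=\infty$, we use the trivial bound $O(\varepsilon^4)$.

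In the remaining case, take $\mu'>\mu$. There is $C_2>0$ with $|l+\theta l'|\ge C_2|l'|^{1-\mu'}$ whenever $l'\ne0$. Apply this to the difference of two distinct elements of $\mathcal R\cup\{(0,0)\}$. For small $\varepsilon$, their second coordinates must differ by at least
$$Q=C_3\,\varepsilon^{-(1-\eta)/(\mu'-1)},$$
where $C_3>0$. Also $|l|\ge|l'|$ on $\mathcal R$, since $\theta>1$. Therefore
$$\sum_{\mathcal R}l^{-2}l'^{-2}\le2\sum_{i\ge1}(iQ)^{-4}=O\big(\varepsilon^{4(1-\eta)/(\mu'-1)}\big).$$

In this case $\kappa>\kappa^*$ means $1/(2\kappa)<4+4/(\mu-1)$, and we take $\eta$ small and $\mu'$ close to $\mu$. For $\mu=\infty$ it means $1/(2\kappa)<4$. Since also $M+1>1/(2\kappa)$, in every case $\bar b(\varepsilon)=o(\varepsilon^{1/(2\kappa)})$. Corollary 3.1 completes the proof. ∎

*Proof of Theorem 4.2(c).* Put $\zeta=m^{-1/2}+m^{-2\kappa}$. By (3.1) and Theorems 3.1 and 3.2(a), $\widehat\gamma^\circ_{n,m}(c,\lambda_i)-\gamma=O_P(\zeta)$ for each $i$. By part (b),
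$$\gamma^\dagger:=\widehat\gamma^\circ_{n,m}(c,\lambda_{[\gamma]})=\widehat\gamma_{n,m}(c,\lambda_{[\gamma]})+o_P(m^{-1/2})=\gamma+O_P(m^{-1/2}).$$
The weights in (4.1) are smooth near $\gamma$ and sum to one. So, if $\bar\gamma_j$ is consistent, then with probability tending to one
$$\bar\gamma_{j+1}-\gamma^\dagger=\sum_i\{\omega_i(\bar\gamma_j)-\omega_i(\gamma)\}\{\widehat\gamma^\circ_{n,m}(c,\lambda_i)-\gamma\}=O_P(\zeta)\,|\bar\gamma_j-\gamma|.$$
By induction, $\bar\gamma_j-\gamma=O_P(m^{-1/2}+\zeta^{j+1})$. Hence $\bar\gamma_M-\gamma^\dagger=O_P(\zeta m^{-1/2}+\zeta^{M+1})=o_P(m^{-1/2})$. ∎

## Appendix D Proofs of Proposition 5.1 and Theorem 5.1

*Proof of Proposition 5.1.* Take a Pareto law and $m=\lfloor\sqrt n\rfloor$, and use the notation of Appendix A with $\eta<\eta'$. Define
$$\Phi^{\mathrm{VaR}}(u)(y,y')=\log\Big[1-u\,\frac{P_1(y')-P_1(y)}{\theta-1}\Big].$$
Let $b^{\mathrm{VaR}}(\varepsilon,\phi)$ be its $\nu$-integral, with $u,y,y'$ as in Lemma B.1. We first show that, for $\varepsilon\to0$,
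$$\widehat\gamma^{\mathrm{VaR},\circ}_{n,m}-\widehat\gamma^{\mathrm{VaR}}_{n,m}=b^{\mathrm{VaR}}(\varepsilon,\phi)+O_P(m^{-1/2}).\tag{D.1}$$

As in Lemma A.1, the normalized spacings $(j/m)^\gamma(Z_{\lfloor cj\rfloor+1}-Z_{j+1})/(\theta-1)$ equal $1+O_P(\delta_j)$, and their reciprocals are $O_P(1)$. Put $\varrho(z)=\varepsilon P_1(z/\varepsilon+\phi)$. With $z=t^{-\gamma}$, the integrands of the two sides of (D.1) differ by
$$O_P(1)\big\{\varepsilon\delta_j+t^\gamma|\varrho(Z_{j+1})-\varrho(z)|+t^\gamma|\varrho(Z_{\lfloor cj\rfloor+1})-\varrho(\theta z)|\big\}.$$
In both differences the arguments are $O_P(1)m^{-1/2}t^{-\gamma-1/2-\eta}$ apart.

The function $z\mapsto\sup_{|z'-z|\le x}|\varrho(z')-\varrho(z)|$ is at most $\varepsilon$ within distance $x$ of a cell boundary, and at most $x$ elsewhere. Its mean over any interval of length at least $\varepsilon$ is therefore at most $5x$. On a block $2^{-i-1}<t\le2^{-i}$, the derivative of $t\mapsto t^{-\gamma}$ varies by a bounded factor. By the density bound, this block contributes $O_P(1)m^{-1/2}2^{-i(\eta'-\eta)}$, with one common $O_P(1)$ factor. Summing over $i$ proves (D.1).

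Next, expand $\Phi^{\mathrm{VaR}}$ in powers of $u$. The supremum and the total variation of $P_1^i$ are $O(2^{-i})$. So the coefficient of $u^j$ in $\Phi^{\mathrm{VaR}}_{l,l'}(u)$ is bounded by $C^j(1+|l|)^{-1}(1+|l'|)^{-1}$. By Cauchy–Schwarz, these weights have uniformly bounded sums on the lines $l+l'=\text{const}$. Parseval's identity, applied to each product $P_1(y)^iP_1(y')^{i'}$, justifies the integration over $\phi$ in the proof of Lemma B.2.

For modes that are not axis modes, the leading terms are
$$-\frac{u^2}{12(\theta-1)^2}\ \text{ at }(0,0),\qquad-\frac{u^2}{4\pi^2(\theta-1)^2\,ll'}\ \text{ for }ll'\ne0.$$
The proof of Lemma B.2 thus applies with these coefficients, and with $\varepsilon^2,s^{-2},\hat\nu_2$ in place of $\varepsilon^4,s^{-4},\hat\nu_4$.

If $L(2\gamma)\ne0$, the mode $(0,0)$ bounds the worst-case bias below by a multiple of $\varepsilon^2$. If $\theta$ is irrational, the argument for (C.1) with $\mu'=2$ bounds it below by a multiple of $\varepsilon^2q^{-2}$, and hence of $\varepsilon^4$, along a sequence. So $\sqrt m$ times the worst-case bias at $m^{-\kappa}$ is unbounded for $\kappa<1/4$ in the first case and for $\kappa<1/8$ in the second. By (D.1), these widths are not tolerated. ∎

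*Proof of Theorem 5.1.* By (2.1), $I=L(-\gamma)/(1-\gamma)$ is positive. On the scale of Appendix A, the proof of Lemma A.1 shows that the numerator and denominator of $\widetilde\gamma_{n,m}$ are jointly asymptotically normal around $\theta I$ and $I$, at rate $m^{-1/2}$. The delta method gives the normal limit.

Let $R_0=\int R(t)\lambda(dt)$ and $R_1=\theta^{-1}\int R(ct)\lambda(dt)$. Both are $O(\varepsilon)$, and Lemma A.2 gives
$$(\widetilde\gamma^\circ_{n,m}-\widetilde\gamma_{n,m})\log(1/c)=\log\frac{I+R_1}{I+R_0}+O_P(\varepsilon m^{-1/2}).$$
So Corollary 3.1 holds for this estimator with $R_1-R_0$ in place of $b$.

Put $\ell(s)=\int_{(s,1]}t^{-1}\lambda(dt)$, which is zero for $s\ge1$. By Fubini's theorem,
$$R_1-R_0=-\varepsilon\int P_1(x/\varepsilon+\phi)K(x)\,dx,$$
where $K(x)=0$ for $x\le1$ and
$$K(x)=\gamma^{-1}x^{-1-1/\gamma}\big\{(c\theta)^{-1}\ell(x^{-1/\gamma}/c)-\ell(x^{-1/\gamma})\big\},\qquad x>1.$$
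The function $K$ is smooth and is a constant multiple of $x^{-1-1/\gamma}$ for large $x$. It is not identically zero, because $\int x^{-1/\gamma}K(x)\,dx=(c/\theta-1)L(1)/2\ne0$. With $\hat K(\xi)=\int\mathrm e(\xi x)K(x)\,dx$,
$$R_1-R_0=\varepsilon\sum_{l\ne0}\frac{\mathrm e(l\phi)}{2\pi\mathrm il}\,\hat K(l/\varepsilon).\tag{D.2}$$

Given $\sigma>1$, take $1<\sigma'<\sigma$. Let $\lambda(t)$ be a nonnegative bump function of Gevrey order $\sigma'$ supported in $(0,1)$, normalized by $\int\lambda(t)\,dt/t=1$. Gevrey classes are closed under products, primitives and analytic changes of variable (Hörmander, 1983, Section 8.4). Together with the form of $K$ at infinity, this gives $\|K^{(j)}\|_1\le C^{j+1}(j!)^{\sigma'}$ for all $j$.

Integrating by parts $j$ times and optimizing in $j$ gives $|\hat K(\xi)|\le C\exp(-C_4|\xi|^{1/\sigma'})$ with $C_4>0$. For $\varepsilon\le(\log m)^{-\sigma}$, (D.2) is then $O(\exp\{-C_4(\log m)^{\sigma/\sigma'}\})=o(m^{-1/2})$. This proves tolerance.

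Conversely, suppose that $1/\log m$ is tolerated. Take $\varepsilon=1/\xi$ and $m=\lfloor e^\xi\rfloor$. The first Fourier coefficient in (D.2) gives $|\hat K(\xi)|=O(\xi e^{-\xi/2})$ as $\xi\to\infty$. Since $K$ is real, its Fourier transform decays exponentially in both directions, so $K$ is real analytic on $\mathbb R$. It vanishes for $x\le1$, and therefore everywhere, which is a contradiction. ∎
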